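# A Bracketing Regula-falsi-type Method for Monotone Generalized Equations in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $T:\mathbb R^n\to\mathbb R^n$ be monotone, possibly discontinuous, and let $K$ be a nonempty closed convex subset of the unit ball. A bracket for $0\in T(x)+N_K(x)$ is a set of points at which a convex combination of values of $T$, plus normals to $K$, is exactly zero. We prove that a bracket of radius $\delta$ can be found deterministically, in exact arithmetic, with at most $C_n\log^3(2/\delta)$ evaluations of $T$, where $C_n$ depends only on $n$. When $K$ has interior, this gives a Regula-falsi-type method that converges globally to the solution set. The convergence is superlinear if $T$ is differentiable at a solution and its linearized equation has a pseudo-Lipschitz inverse. If monotonicity is weakened to the Minty condition and $n\ge3$, deterministic methods need $\Omega(\delta^{2-n})$ evaluations.

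**Keywords:** Generalized equations, Monotone mapping, Regula falsi, Bracketing, Oracle complexity, Superlinear convergence.

## 1 Introduction

Let $K$ be a nonempty closed convex subset of the unit ball of $\mathbb R^n$, with normal cone $N_K$. Let $T:\mathbb R^n\to\mathbb R^n$ be monotone, and let $\bar T$ be its maximal monotone extension, which equals $T$ when $T$ is continuous. This paper concerns the generalized equation

$$0\in \bar T(x)+N_K(x).\tag{1}$$

It includes nonsmooth convex minimization, convex–concave saddle point problems and monotone variational inequalities.

For a mapping $f+g$ with a nondifferentiable part $g$, Cătinaş [1] combined a Newton step for $f$ with a secant step for $g$. Geoffroy and Piétrus [2] carried this over to generalized equations. Alam, Rashid and Alom [3] froze one node and studied the Regula-falsi-type iteration

$$0\in f(x_k)+g(x_k)+(\nabla f(x_k)+[x_0,x_k;g])(x_{k+1}-x_k)+F(x_{k+1}).\tag{2}$$

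These results are local. Moreover, the estimate called superlinear in [3, Theorem 3.2] gives only a linear rate. For $f=0$, $F=\{0\}$ and $g(x)=x+x^2$, one has $x_{k+1}/x_k\to x_0/(1+x_0)$.

The scalar regula falsi keeps an old node in order to keep a sign change, and (2) loses this feature. In $\mathbb R^n$, a sign change becomes the condition that zero lies in the convex hull of the residuals. We define a **$\delta$-bracket at $c\in K$** to be an identity

$$\sum_i\lambda_iT(x_i)+\sum_jv_j=0,\qquad \lambda_i\ge0,\quad\sum_i\lambda_i=1,\quad v_j\in N_K(z_j),\tag{3}$$

in which all $x_i$ and all $z_j\in K$ lie within distance $\delta$ of $c$. For $n\ge2$ a bracket need not enclose a solution. It certifies that $c$ exactly solves an averaged version of (1) whose arguments are shifted by at most $\delta$.

On the line, bisection finds a $\delta$-bracket with $O(\log(2/\delta))$ evaluations, whatever $T$ is. We ask whether a comparable guarantee holds in higher dimensions.

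The simplicial methods of Scarf [4] and Eaves [5] produce exact brackets, but their cost bounds are powers of $1/\delta$. This is unavoidable for general continuous maps [6,7]. Cutting-plane methods have logarithmic cost for monotone problems [8], and for Lipschitz problems under the Minty condition [9]. Their bounds, however, involve the size of $T$ relative to a positive tolerance, and they become infinite at tolerance zero. Enclosure methods of regula falsi type [10] use order assumptions, and the polylogarithmic bounds of [11] concern approximate roots under coordinatewise conditions. For subgradients, (3) expresses Goldstein stationarity [12] with tolerance zero.

Our main result, Theorem 3.1, is that **$C_n\log^3(2/\delta)$ evaluations suffice for every monotone $T$**. The bound involves no Lipschitz constant, bound on $T$, regularity modulus or residual tolerance. To our knowledge, no bound of this kind that is polylogarithmic in $1/\delta$ was known in general dimension. It leads to the following method, in which $P_K$ is the projection onto $K$.

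---

**Algorithm 1 (The Bracketing Regula-falsi-type Method)**

- Step 1. Put $k=0$ and $\delta_0=1/2$. Use Theorem 3.1 to find a $\delta_0^3$-bracket at a point $c_0$.
- Step 2. Compute $e_k=|c_k-P_K(c_k-T(c_k))|$. Stop if $e_k=0$. Otherwise put $r_k=\sqrt{\delta_ke_k}$.
- Step 3. If $r_k\le\delta_k/4$, let $\mathcal L_k$ be the affine interpolant of $T$ at the vertices of a regular simplex with center $c_k$ and circumradius $r_k$. If $0\in\mathcal L_k(x)+N_K(x)$ has a solution in this simplex, call it $c_{k+1}$, put $\delta_{k+1}=2r_k$ and go to Step 5.
- Step 4. Put $\delta_{k+1}=\delta_k^2$. Use Theorem 3.1 to find a $\delta_{k+1}^3$-bracket at a point $c_{k+1}$.
- Step 5. Increase $k$ by one and return to Step 2.

---

Section 2 collects definitions and two lemmas. Section 3 proves the bracketing theorem, analyzes Algorithm 1, and shows that the Minty condition cannot replace monotonicity. Section 4 lists the remaining questions.

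## 2 Notations and Preliminary Results

We write $|\cdot|$ for the Euclidean and spectral norms and $\mathbb B(x,r)$ for a closed ball. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, and conditions on $\sigma_0$ are void. The vector of ones is $\mathbf 1$. We count evaluations of $T$ only. Projections onto $K$ and finite-dimensional computations on known data are exact.

We use the following facts from [13, Chapter 12]. An everywhere defined monotone map $G$ is locally bounded, and its unique maximal monotone extension is
$$\bar G(x)=\bigcap_{r>0}\overline{\operatorname{conv}}\,G(\mathbb B(x,r)).$$
The mapping $\bar G+N_K$ is maximal monotone. For a symmetric positive definite matrix $P$, the inverse of $\bar G+P$ is single-valued and everywhere defined.

We also use the ellipsoid method [14] in this form.

**(E)** Given a ball $D$ of radius $R$ in dimension at most $n$, and $0<r\le R/2$, the method proposes points $w_l\in D$ and receives arbitrary nonzero vectors $a_l$. After $O(\log(R/r))$ steps, the set $\{x\in D:\langle a_l,x-w_l\rangle\le0\text{ for all }l\}$ contains no ball of radius $r$.

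Put $T_0=I-P_K$. This map is monotone and nonexpansive, and $T_0(x)\in N_K(P_Kx)$.

**Definition 2.1.** A *block* is a monotone map
$$G(h)=\sum_\nu\mu_\nu T_\nu(x_\nu+h),\qquad \mu_\nu>0,\quad T_\nu\in\{T,T_0\},$$
together with a vector $b$ and a norm $\|x\|=\langle Px,x\rangle^{1/2}\ge|x|$. The dual norm is $\|\cdot\|_*$. The points $x_\nu$ are the *nodes* and $G(0)$ is the *value*. For $\Gamma\ge1$, the block is *$\Gamma$-tame* if $\|b\|\le\Gamma$, $\|G(0)\|_*\le\Gamma$ and

$$\langle G(h),h-b\rangle\ge\Gamma^{-1}\|G(h)\|_*-\Gamma(1+\|h\|)\quad\text{for all }h.\tag{4}$$

**Definition 2.2.** A *$\Gamma$-system* consists of a point, called its center, and $\Gamma$-tame blocks $G_1,\dots,G_m$, at least one of which involves $T$. The matrix $Y=[y_1,\dots,y_m]$ of their values must satisfy

$$\|x\|_i\le\Gamma\bigl(|x|+|Y^{\top}x|\bigr)\quad\text{for all }x\text{ and }i.\tag{5}$$

The *residual* is $Y\mathbf 1$. The *radius* is the largest distance from a node to the center. To *reweight* is to multiply the blocks by positive numbers.

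A system with residual zero, center $c\in K$ and radius $\delta$ gives a $\delta$-bracket at $c$. To see this, divide by the total weight of $T$ and project the nodes of $T_0$ onto $K$.

Inequality (4) allows $G$ to be arbitrarily large, but it limits cancellation between nearby values.

**Lemma 2.1.** *Let $G$ satisfy (4), let $\|\xi_\nu-x\|\le1/(2\Gamma)$, and put $G'=\sum\pi_\nu G(\xi_\nu+\cdot)$ with convex weights $\pi_\nu$. Then*
$$\frac1{2\Gamma}\sum_\nu\pi_\nu\|G(\xi_\nu+h)\|_*\le\langle G'(h),h+x-b\rangle+\Gamma(2+\|x\|+\|h\|).$$
*In particular, $G'$ satisfies (4) with vector $b-x$ and constant $\Gamma(2+\|x\|)$.*

*Proof.* Apply (4) at $\xi_\nu+h$. Replacing $\xi_\nu$ by $x$ in the second factor of the inner product costs at most $\|G(\xi_\nu+h)\|_*/(2\Gamma)$. Now average. $\square$

The next lemma adapts the accuracy certificates of Nemirovski, Onn and Rothblum [8]. Condition (4) plays the role of their semiboundedness assumption.

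**Lemma 2.2.** *Let $G$ be monotone and satisfy (4), with $\|b\|,\|h\|,\|y\|_*\le\Gamma$. Let $0<\rho,\varepsilon\le1$, and define $(x^*,y^*)$ by*
$$y^*=y+\rho P(h-x^*)\in\bar G(x^*).$$
*Then $\|x^*\|\le6\Gamma^3/\rho$. With $O(\log(2\Gamma/(\rho\varepsilon)))$ evaluations of $G$, one can find at most $n+1$ points $\xi_\nu$ and convex weights $\pi_\nu$ such that*
$$\|\xi_\nu-x^*\|\le\varepsilon,\qquad\Bigl\|\sum\pi_\nu G(\xi_\nu)-y^*\Bigr\|_*\le\varepsilon.$$

*Proof.* Change coordinates so that $P=I$, and put $F(x)=G(x)-y+\rho(x-h)$. Then
$$\langle F(x),x-x^*\rangle\ge\rho|x-x^*|^2.$$
By (4), $|G(b)|\le2\Gamma^3$. Hence $|F(b)|\le5\Gamma^3$, which gives the bound on $x^*$.

Let $D=\mathbb B(x_0,R)$, where $|x_0-x^*|\le R/2$ and $R\le12\Gamma^3/\rho$. Apply (E) with the vectors $F_\nu=F(\xi_\nu)$ at the proposed points $\xi_\nu$, and with $r=\eta R$, where $\eta\le1/4$. If some $F_\nu$ vanishes, then $\xi_\nu=x^*$ and we are done. Otherwise
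$$\min_\nu\langle F_\nu/|F_\nu|,\xi_\nu-x\rangle\le\eta R\quad\text{for all }x\in\mathbb B(x_0,3R/4).$$
The minimax theorem and a renormalization give convex weights such that, for all these $x$,
$$\sum\pi_\nu\langle F_\nu,\xi_\nu-x\rangle\le\eta RW,\qquad W=\sum\pi_\nu|F_\nu|.$$
Let $\tilde F=\sum\pi_\nu F_\nu$ and $\tilde\xi=\sum\pi_\nu\xi_\nu$. Maximizing over $\mathbb B(x^*,R/4)$ yields
$$\rho|\tilde\xi-x^*|^2\le\sum\pi_\nu\langle F_\nu,\xi_\nu-x^*\rangle\le\eta RW,\qquad|\tilde F|\le4\eta W.\tag{6}$$

By (4), there is a fixed polynomial $Q$ in $\Gamma/\rho$ with
$$W/\Gamma\le\sum\pi_\nu\langle F_\nu,\xi_\nu-b\rangle+Q\le\eta W(R+4|x^*-b|)+Q.$$
Thus $W\le2\Gamma Q$ once $\eta$ is below the reciprocal of a fixed polynomial in $\Gamma/\rho$.

Take $\eta$ to be a sufficiently high fixed power of $\rho\varepsilon/(2\Gamma)$. A first run, with $x_0=0$ and $R=12\Gamma^3/\rho$, locates $x^*$ within $\varepsilon/8$ by (6). A second run around that point, with $R=\varepsilon/4$, gives both required estimates, because
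$$\sum\pi_\nu G(\xi_\nu)-y^*=\tilde F-\rho(\tilde\xi-x^*).$$
Carathéodory's theorem reduces the number of points to $n+1$. $\square$

## 3 Convergence Analysis

If the values of a system have $n$ singular values much larger than the residual, a small reweighting makes the residual exactly zero. We gain these singular values one at a time. Using approximate solutions and rescaling to gain one dimension at a time is in the spirit of Tardos's method for linear programming [15].

### 3.1 Computing a Bracket

Fix $q\ge2$. Let $M$ be a large parameter and put $\tau=M^{-\alpha}$.

We write $a\preceq b$ for $a\le M^Cb$, where **$C$ may depend on $n$ and $q$, but not on $\alpha$, $M$, $T$ or $K$**. In each lemma, the exponents in the conclusion depend only on $n$ and on the exponents in the hypotheses. The lemmas will be composed to a depth depending only on $q$, so finitely many exponents occur. We choose $\alpha$ large after all of them, and then take $M$ large. Constants in $O(\cdot)$ may depend on $\alpha$.

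In this subsection, *tame* means $\Gamma$-tame with $\Gamma\preceq1$, and a *system* is a $\Gamma$-system with $\Gamma\preceq1$ and at most $M$ blocks. All systems have $O(1)$ nodes, except for the union formed in Lemma 3.2. Reweighting by factors $\omega$ with $1\preceq\omega\preceq1$ turns systems into systems. Any factor $\omega\le1$ preserves tameness.

A system is *$k$-split* if $\sigma_k(Y)\succeq1$ and $\sigma_{k+1}(Y)\le1$. We then write $L$ for the span of the first $k$ left singular vectors, and $\Pi$ for the orthogonal projection onto $L^\perp$.

**Lemma 3.1.** *Let $Y$ be the matrix of a system, and let $i$ index any of its blocks.*

*(a) Every $v$ can be written as $Y\beta+e$ with $|\beta|+|e|\preceq\|v\|_{i*}$.*

*(b) If $\|y_j'-y_j\|_{j*}\preceq\tau$ for all $j$, then $|Y'^{\top}x|\ge\frac12|Y^\top x|-\gamma|x|$ with $\gamma\preceq\tau$. In particular, $Y'$ satisfies (5) with $2\Gamma$.*

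*(c) If the system is $k$-split, then*
$$\|\Pi x\|_i\preceq|x|,\qquad|\Pi v|\preceq\|v\|_{i*},\qquad\|u\|_i\preceq|Y^\top u|\quad(u\in L).$$
*Also $(I-\Pi)v=Y\beta$ for some $\beta$ with $|\beta|\preceq\|v\|_{i*}$. If $\Pi'$ is an orthogonal projection of rank $n-k$ with $|\Pi'Y|\preceq\tau$, then $|\Pi-\Pi'|\preceq\tau$.*

*Proof.* Part (a) is the dual form of (5). For (b), inequality (5) gives $|(Y'-Y)^\top x|\le\gamma(|x|+|Y^\top x|)$. Part (c) follows from (5), part (a) and the singular value decomposition. For its last assertion, note that every unit vector of $L$ equals $Y\beta$ with $|\beta|\le1/\sigma_k$. $\square$

**Moving a system.** Let $\mathcal S_0$ be a $k$-split system with center $z_0\in K$, projection $\Pi_0$ and residual of norm at most $\tau$. Append to it the *boundary block* $T_0(z_0+\cdot)$, with the Euclidean norm and $b=0$. This block is $1$-tame and has value zero. Put
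$$E=z_0+\operatorname{range}\Pi_0,\qquad\rho=M^4\tau.$$

A $k$-split system with center $z'$ and projection $\Pi$ is *admissible* if
$$z'\in E\cap\mathbb B(z_0,5),\qquad|\Pi-\Pi_0|\le1/M,\qquad|Y\mathbf 1|\le\tau.$$
For such a system and $s\in E$, define $x_i(s)$, $y_i(s)$ and the *reduced map* $S$ by
$$y_i(s)=y_i+\rho P_i\bigl(\Pi(s-z')-x_i(s)\bigr)\in\bar G_i(x_i(s)),\qquad S(s)=\Pi_0\Pi\sum_iy_i(s).$$
Then $y_i(z')=y_i$. Monotonicity gives
$$\langle y_i(s)-y_i(s'),\Pi(s-s')\rangle\ge\rho^{-1}\|y_i(s)-y_i(s')\|_{i*}^2 .$$
By Lemma 3.1(c), it follows that

$$\|y_i(s)-y_i(s')\|_{i*}\preceq\tau|s-s'|,\qquad|S(s)-S(s')|\preceq\tau|s-s'|,\tag{7}$$

$$\langle S(s)-S(s'),s-s'\rangle\ge\rho^{-1}\sum_i\|y_i(s)-y_i(s')\|_{i*}^2.\tag{8}$$

The *lag* of block $i$ is
$$\ell_i(s)=\|x_i(s)-\Pi(s-z')\|_i=\rho^{-1}\|y_i(s)-y_i\|_{i*}.$$
The distance from $s$ to $K$ is at most twice the lag of the boundary block of $\mathcal S_0$. By (8),

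$$z\in E\cap\mathbb B(z_0,5)\ \text{ and }\ |S(z)|\le4\tau\quad\Longrightarrow\quad\ell_i(z)\le8M^{-2}.\tag{9}$$

For $|s|\le M^{O(1)}$, Lemma 2.2 computes $S(s)$ to any accuracy $M^{-O(1)}$ with $O(\log M)$ evaluations.

For $|s|\le20$, to *move the system to $s$* is to replace each $G_i$ by the average $\sum\pi_\nu G_i(\xi_\nu+\cdot)$ that Lemma 2.2 provides for $(x_i(s),y_i(s))$, with $\varepsilon=\tau^2$. The new values satisfy $\|y_i'-y_i\|_{i*}\preceq\tau$. Since $\langle y_i(s)-y_i,x_i(s)\rangle\ge0$, we have
$$\|x_i(s)\|_i\le\|\Pi(s-z')\|_i\preceq1.$$
Lemma 2.1, with $x=\xi_1$, and Lemma 3.1(b) therefore show that the result is a system, with exponents independent of $\alpha$. Its radius about $s$ exceeds the old radius by at most $\max_i\ell_i(s)+O(1/M)$.

The next lemma balances several systems against one another.

**Lemma 3.2.** *Let $\mathcal S_0,\dots,\mathcal S_J$ be admissible, where $J=O(\log M)$. Suppose that we know a point $z\in E\cap\mathbb B(z_0,5)$ with $|S_l(z)|\le4\tau$ for all $l$. With $O(\log^3M)$ evaluations one can find $s\in E$ with $\operatorname{dist}(s,K)\le1/M$, and a system centered at $P_Ks$ whose matrix $Z$ has the following properties.*

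*(i) $|Z\mathbf 1|\preceq\tau^2$.*

*(ii) $\sigma_j(Z)\ge\frac14\sigma_j(Y_0)-\gamma$ for all $j$, where $\gamma\preceq\tau$.*

*(iii) If $|S_l(s)|\succeq\tau$ for some $l$, then $\sigma_{k+1}(Z)\succeq\tau$.*

*The new system has $O(J+1)$ blocks, each with $O(1)$ nodes. Its radius exceeds the largest given radius by $O(1/M)$.*

*Proof.* On $E$, the map
$$\Phi(s)=\sum_lS_l(s)+\tau^2(s-z)$$
is $\tau^2$-strongly monotone and $1$-Lipschitz, by (7) and (8). Its zero $s^*$ lies within $4M/\tau$ of $z$.

Run (E) on the ball of twice that radius, using approximations $\hat\Phi$ of accuracy $\tau^5$. Stop when $|\hat\Phi(w)|\le\tau^2/2$. At any other proposed point, $d=|w-s^*|\ge\tau^2/4$ and
$$\langle\hat\Phi(w),w-s^*\rangle\ge\tau^2d^2/2,\qquad|\hat\Phi(w)|\le2d.$$
Each cut thus retains the ball of radius $\tau^4/16$ about $s^*$. After $O(\log M)$ steps we obtain $s$ with $|\Phi(s)|\le\tau^2$.

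We have $\langle\Phi(s)-\Phi(z),s-z\rangle\le5M\tau|s-z|$. By (8) and (9), every lag satisfies
$$\ell_i(s)\le8M^{-2}+M^{-3/2}\sqrt{5|s-z|}.$$
Also $|s-z|\le\operatorname{dist}(s,K)+7$. Using the boundary block, we obtain $|s-z|\le8$. Hence all lags are at most $1/(2M)$ and $\operatorname{dist}(s,K)\le1/M$.

Move all the systems to $s$ and take their union. Let $Y$ and $Y'$ be the matrices of the union before and after the move. We need the following implication:

$$Y'\mathbf 1=Y\beta+v,\ \ |\beta|\preceq\tau\quad\Longrightarrow\quad|Y'\omega-v|\preceq\tau^2\ \text{ for some }\omega\text{ with }|\omega-\mathbf 1|\preceq\tau.\tag{10}$$

Indeed, Lemma 3.1(a), applied to each vector $\beta_i(y_i'-y_i)$, gives $(Y'-Y)\beta=Y'\beta'+e$ with $|\beta'|+|e|\preceq\tau^2$. Take $\omega=\mathbf 1-\beta+\beta'$. The same argument applies to each moved system separately.

Let $p_l$ be the residual of the $l$-th moved system. Then
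$$\sum_lp_l=\sum_l(I-\Pi_l)p_l+(I-\Pi_0)\sum_l\Pi_lp_l+\sum_l\Pi_0\Pi_lp_l.$$
Each $p_l$ is the old residual plus the vectors $y_i'-y_i$. By Lemma 3.1(c), the first two terms on the right have the form $Y\beta$ with $|\beta|\preceq\tau$. The last term has norm $\preceq\tau^2$. Reweighting by (10) proves (i), and Lemma 3.1(b) proves (ii).

For (iii), put $v=\Pi_lp_l$, so that $|v|\succeq\tau$. By (10) for the $l$-th system, $|Y_l'\omega-v|\preceq\tau^2$ for some $\omega$ with $|\omega|\preceq1$. Let $x=u+tv/|v|$ be a unit vector, with $u\in L_l$.

- If $|u|\ge|t|$, then $|Y_l^\top x|\ge|Y_l^\top u|\succeq1$. Lemma 3.1(b) gives $|Y_l'^\top x|\succeq1$.
- If $|u|<|t|$, then $|\langle Y_l'\omega,x\rangle|\succeq\tau$. Hence $|Y_l'^\top x|\succeq\tau$.

These $x$ fill the unit sphere of a subspace of dimension $k+1$, which proves (iii). $\square$

To use (iii), we need reduced maps that are not too small. Multiplying a system by a large number would destroy tameness. The next lemma avoids this by changing both the blocks and their norms. Its cost does not depend on the size of the multiplier.

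**Lemma 3.3.** *Suppose that $k<n$ and $\sigma_{k+1}(Y_0)\le\tau$. Let $z\in E\cap\mathbb B(z_0,4)$ satisfy $|S_0(z)|\le4\tau$. With $O(\log M)$ evaluations one can find a system centered at $z$ that either has residual zero, or is admissible with $|S(z)|\ge\tau/2$. Its radius exceeds that of $\mathcal S_0$ by $O(1/M)$, and $\operatorname{dist}(z,K)\le1/M$.*

*Proof.* **Step 1: moving.** Move $\mathcal S_0$ to $z$, obtaining a system $\mathcal A$ with matrix $A=[a_i]$. By (9), its radius and $\operatorname{dist}(z,K)$ satisfy the stated bounds. Lemma 3.1 gives $\sigma_k(A)\succeq1$ and $|\Pi_0A|\preceq\tau$, so $\mathcal A$ is $k$-split. In this proof, $L$ and $\Pi$ belong to $\mathcal A$. We have
$$|\Pi A|\preceq\tau,\qquad|\Pi-\Pi_0|\preceq\tau,\qquad(I-\Pi)A\mathbf 1=A\beta\ \text{ with }|\beta|\preceq\tau.\tag{11}$$

**Step 2: a second family.** Let $\mathcal X=\{\pm re_j\}$, where the $e_j$ form an orthonormal basis of $L^\perp$. The number $r$ is a small negative power of $M$. It is fixed at the end of this step, and the exponents before that point do not depend on it.

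Take a block $G$ of $\mathcal A$, with value $a$, and let $\hat G$ be the mean of $G(\zeta+\cdot)$ over $\zeta\in\mathcal X$. Since $\|\zeta\|\preceq r$, Lemma 2.1 shows that $\hat G$ satisfies (4) with a constant $\preceq1$. Apply Lemma 2.2 to $\hat G$ with $y=a$, $h=0$, $\rho=1$ and $\varepsilon=r$. This gives
$$\|x^*\|\preceq1,\qquad\hat a=\sum\pi_\nu\hat G(\xi_\nu),\qquad\|\hat a-a+Px^*\|_*\le r.$$

The vector $\hat a$ is an average of values $G(\xi)$ at points with $\|\xi-x^*\|\preceq r$. By Lemma 2.1, the same average of $\|G(\xi)\|_*$ is $\preceq1$. Averaging the inequalities $\langle G(\xi)-a,\xi\rangle\ge0$ gives $-\langle\hat a-a,x^*\rangle\preceq r$. Therefore
$$\|x^*\|\preceq\sqrt r,\qquad\|\hat a-a\|_*\preceq\sqrt r.$$
The blocks
$$G_\zeta=\frac1{2(n-k)}\sum_\nu\pi_\nu G(\xi_\nu+\zeta+\cdot),\qquad\zeta\in\mathcal X,$$
are tame, and their values sum to $\hat a$. Let $\mathcal B$ consist of these blocks for all $G$ in $\mathcal A$, and put $\hat A=[\hat a_i]$.

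For small $r$, Lemma 3.1(c) gives $|\hat A^\top u|\ge\frac12|A^\top u|\succeq\|u\|_i$ on $L$. By duality,

$$\text{for every }v\text{ and }i\text{ there is }\beta\text{ with }v-\hat A\beta\in L^\perp\text{ and }|\beta|\preceq\|v\|_{i*}.\tag{12}$$

Apply (12) to the residual of $\mathcal S_0$ and to each vector $\hat a_i-y_i$. We obtain $\hat A(\mathbf 1-\beta)\in L^\perp$ with $|\beta|\preceq\sqrt r+\tau$. Now fix $r\le1/M$ so that $|\beta|\le1/4$ and the nodes have moved by at most $1/M$.

**Step 3: choosing the blocks.** Let $\kappa$ be the maximum of $|\Pi y|$ over all values $y$ of $\mathcal A\cup\mathcal B$. If $\kappa=0$, then (11) reweights $\mathcal A$ to residual zero. Assume $\kappa>0$ and put $\bar\kappa=\min(\kappa,\tau)$.

Call a block $G$ *flat* if there is $x_0$, with $x_0\in\mathcal X$ or $\|x_0\|\preceq\kappa$, such that
$$\|G(x_0+\zeta)\|_*\preceq1,\qquad|\Pi G(x_0+\zeta)|\preceq\kappa\qquad(\zeta\in\mathcal X).$$
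Every $G_\zeta$ in $\mathcal B$ is flat, with $x_0=-\zeta$.

We shall find tame blocks, all flat if $\kappa<\tau$, whose matrix $Z$ satisfies

$$\|u\|_i\preceq|Z^\top u|\ \ (u\in L),\qquad|\Pi Z|\preceq\bar\kappa,\qquad Z\mathbf 1\in L^\perp,\qquad|Z\mathbf 1|\succeq\bar\kappa.\tag{13}$$

Choose $\omega_0\le1$ with $\omega_0\succeq1$, small enough to keep the reweighting factors below in $[1/2,3/2]$.

*First construction.* Reweight $\mathcal A$ by (11) so that its residual lies in $L^\perp$. Form a second candidate by adding a block that attains $\kappa$, with weight $\omega_0\bar\kappa/\kappa$. Cancel the $L$-component of its value by reweighting $\mathcal A$ again. By Lemma 3.1(c), this correction can be taken to lie exactly in $L$. The two residuals thus lie in $L^\perp$ and differ by a vector of length $\omega_0\bar\kappa$. One of the candidates satisfies (13).

This suffices if $\kappa\ge\tau$, or if all blocks of $\mathcal A$ are flat.

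Suppose now that $\kappa<\tau$. Put $\theta=\Theta\kappa$, where $\Theta\ge1$ is a power of $M$ to be fixed independently of $\alpha$. We may then assume $\theta\le1$. For each block $G$ of $\mathcal A$ and each $\zeta\in\mathcal X$, evaluate $y=G(\theta b+\zeta)$. From $\langle y-a,\theta b+\zeta\rangle\ge0$ we obtain
$$-\theta\langle y,b\rangle\le|\Pi y|+\kappa+\theta\|a\|_*\|b\|.$$
Inserting this in (4) at $h=\theta b+\zeta$ gives

$$\|y\|_*\preceq1+|\Pi y|/\theta,\tag{14}$$

with an exponent independent of $\Theta$.

Let $\kappa'$ be the largest of these numbers $|\Pi y|$. If $\kappa'\le\theta$, then every block of $\mathcal A$ is flat, with $x_0=\theta b$, and the first construction applies.

*Second construction.* If $\kappa'>\theta$, let $G$ and $\zeta$ attain $\kappa'$ and put
$$G^\circ=(\theta/\kappa')\,G(\theta b+\zeta+\cdot).$$
By (14), this block is tame and flat. Its value satisfies $|\Pi G^\circ(0)|=\Theta\kappa$, and $\|G^\circ(0)\|_*\preceq1$ independently of $\Theta$.

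Add $\omega_0G^\circ$ to $\mathcal B$. Use (12) to put the residual in $L^\perp$, giving one common factor to the blocks that sum to $\hat a_i$. The blocks of $\mathcal B$ contribute at most $2M\kappa$ to the $L^\perp$-component. Since $\omega_0$ does not depend on $\Theta$, we may take $\Theta\ge3M/\omega_0$. Then (13) holds.

**Step 4: rescaling.** Put $t=\tau/\bar\kappa\ge1$ and multiply all chosen blocks by $t$. If $\kappa\ge\tau$, then $t=1$ and we keep the norms. The chosen blocks include a reweighting of $\mathcal A$, so they form a system.

If $\kappa<\tau$, give each block the norm whose dual is defined by
$$(\|y\|_*')^2=\tfrac12\bigl(t^{-2}\|y\|_*^2+|\Pi y|^2\bigr).$$
By duality,

$$|x|\le\|x\|',\qquad\|x\|\preceq\|x\|',\qquad\|x+v\|'\le\sqrt2\,(t\|x\|+|v|)\quad(v\in L^\perp).\tag{15}$$

Since $t\kappa=\tau$, the quantities $\|tG(0)\|_*'$, $\|x_0\|'$ and $\|tG(x_0+\zeta)\|_*'$ are all $\preceq1$.

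Let $y=G(h)$. Compare $h$ with the points $x_0+\zeta$ by monotonicity, and choose $\zeta$ to maximize $\langle y,\zeta\rangle$. Together with (4) and (15), this gives, for some $\Gamma\preceq1$,
$$\begin{aligned}t\langle y,h-x_0\rangle&\ge\Gamma^{-1}t|\Pi y|-\Gamma(1+\|h\|'),\\ \langle y,h-b\rangle&\ge\Gamma^{-1}\|y\|_*-\Gamma(1+\|h\|').\end{aligned}$$
Add these inequalities and multiply by $t/(t+1)$. The result is (4) for $tG$ in the new norm, with constant $2\Gamma$ and vector
$$b'=(tx_0+b)/(t+1).$$
By (15), $\|b'\|'\preceq1$. So the new blocks are tame, however large $t$ is.

For $x=u+v$ with $u\in L$ and $v\in L^\perp$, (13) and (15) give
$$\|x\|_i'\preceq t|Z^\top u|+|v|\preceq|tZ^\top x|+|x|.$$
This is (5).

In both cases (13) gives $\sigma_k(tZ)\succeq1$, $|\Pi tZ|\preceq\tau$ and $\tau\preceq|tZ\mathbf 1|\preceq\tau$. A last common reweighting makes the norm of the residual exactly $\tau$. The system is $k$-split. By Lemma 3.1(c), its projection differs from $\Pi$, and hence from $\Pi_0$, by $\preceq\tau$. It is therefore admissible. Its residual lies in $L^\perp$, so $|S(z)|\ge\tau/2$. $\square$

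We can now gain one singular value.

**Lemma 3.4.** *For every $q\ge2$ there is $\alpha\ge1$ such that the following holds for all large $M$. Let $k<n$, and suppose we are given an $M$-system with $O(1)$ nodes, center in $K$, $\sigma_k\ge1/M$ and residual of norm at most $M^{-2\alpha q}$. With $O(\log^3M)$ evaluations one can find either*

- *a system with residual zero, or*
- *an $M^{2\alpha}$-system with $\sigma_{k+1}\ge M^{-2\alpha}$ and residual of norm at most $M^{-2\alpha q}$.*

*The new system has $O(1)$ nodes and center in $K$, and the radius increases by $O(1/M)$.*

*Proof.* If $\sigma_{k+1}>\tau$, return the given system. Otherwise take it as $\mathcal S_0$.

*Covering.* Keep a list of admissible systems, initially just $\mathcal S_0$. Every later member is obtained directly from $\mathcal S_0$ by Lemma 3.3, so the exponents in (7) are the same for all members. Fix $r\le1/M$ with $r\succeq1$ such that each reduced map varies by at most $\tau$ over a distance $2r$.

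Run (E) on $D=E\cap\mathbb B(z_0,4)$ with this $r$. At a proposed point $w_l$, compute all reduced maps on the list to accuracy $\tau^2$.

- If some computed vector has norm at least $2\tau$, use it as $a_l$.
- Otherwise apply Lemma 3.3 at $w_l$. If it returns residual zero, recenter at $P_Kw_l$ and stop. If not, add the new system to the list and use its vector $S(w_l)$ as $a_l$.

There are $J=O(\log M)$ steps, with total cost $O(\log^3M)$. Each $a_l$ has norm at least $\tau/2$ and is within $\tau^2$ of $S_{j(l)}(w_l)$ for some member $j(l)$ of the list.

Let $z$ be the last point at which a system was added, or $z_0$ if there is none. Then $|S_j(z)|\le3\tau$ for every member $j$.

*Balancing.* Put $n_l=a_l/|a_l|$. For each $l$, take a copy of system $j(l)$ and shift its center by $-2rn_l$, leaving its blocks unchanged. The copy is admissible. Its reduced map is
$$R_l(s)=S_{j(l)}(s+2rn_l),$$
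and $|R_l(z)|\le4\tau$. Apply Lemma 3.2 to $\mathcal S_0$ and these $J$ copies.

The resulting point $s$ satisfies $|s-z_0|\le3$. By (E), there is $l$ with $\langle n_l,s-w_l\rangle>-r$. With $s'=s+2rn_l$, monotonicity gives
$$8|R_l(s)|\ge\langle S_{j(l)}(s'),s'-w_l\rangle\ge\langle S_{j(l)}(w_l),s'-w_l\rangle\ge r\tau/2-8\tau^2\succeq\tau.$$
The new system therefore has $\sigma_{k+1}\succeq\tau$ and residual of norm $\preceq\tau^2$.

*Reducing the number of blocks.* Among the values, choose a basis of their span of maximal volume. Keep these blocks, and one block involving $T$. Every value has coefficients of modulus at most one in this basis. Hence (5) and the bound on $\sigma_{k+1}$ survive, up to factors $\preceq1$.

By Carathéodory's theorem, the sum of the other values is a positive combination of at most $n+1$ of them, with weights at most $M$. Replace the other blocks accordingly. The residual is unchanged, and $O(1)$ nodes remain.

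*Reducing the residual.* Put $\tau_j=\tau^{(3/2)^j}$. The residual now has norm at most $\tau_1$.

Suppose that it has norm at most $\tau_j$, where $j\ge1$. Regard the system as split at the number of its singular values exceeding $1$. Apply Lemma 3.2 to this system alone, in the role of $\mathcal S_0$, with $z$ its center and $\tau_j$ in place of $\tau$. By (i), the new residual has norm $\preceq\tau_j^2$, hence at most $\tau_{j+1}$. By (ii), we still have $\sigma_{k+1}\succeq\tau$.

After a number of repetitions depending only on $q$, the residual has norm at most $\tau^{2q}$. For large $\alpha$, the result is an $M^{2\alpha}$-system with $\sigma_{k+1}\ge\tau^2$. $\square$

**Theorem 3.1.** *For every $n$ there are a constant $C_n$ and a deterministic method with the following property. For every monotone $T:\mathbb R^n\to\mathbb R^n$, every nonempty closed convex $K\subset\mathbb B(0,1)$ and every $0<\delta\le1$, the method finds a $\delta$-bracket with at most*
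$$C_n\log^3(2/\delta)$$
*evaluations of $T$.*

*Proof.* Put $q_n=2$. For $k=n-1,\dots,0$, let $\alpha_k$ be given by Lemma 3.4 for $q=q_{k+1}$, and put $q_k=2\alpha_kq_{k+1}$. Let $M_0$ be large and put $M_{k+1}=M_k^{2\alpha_k}$.

Choose $c\in K$, and choose $\mu>0$ such that $\mu|T|\le M_0^{-q_0}$ at $c$ and at the points $c\pm e_j$, where the $e_j$ are the coordinate vectors. Comparing $h$ with $\pm e_j$ shows that $G=\mu T(c+\cdot)$ satisfies
$$\langle G(h),h\rangle\ge|G(h)|/\sqrt n-(1+|h|).$$
With the Euclidean norm and $b=0$, this single block is an $M_0$-system of radius zero. Its residual has norm at most $M_0^{-q_0}$.

Apply Lemma 3.4 for $k=0,\dots,n-1$. Unless residual zero occurs earlier, we reach a system with
$$\sigma_n(Y)\ge M_n^{-1},\qquad|Y\mathbf 1|\le M_n^{-2}.$$
Then $Y\mathbf 1=Y\beta$ for some $\beta$ with $|\beta|\le1/M_n$. Reweighting by the positive numbers $1-\beta_i$ gives residual zero.

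The radius is $O(1/M_0)$ and the total cost is $O(\log^3M_0)$, with constants depending only on $n$. Take $M_0$ to be a sufficiently large constant multiple of $1/\delta$. $\square$

### 3.2 Global and Superlinear Convergence

When $T$ is differentiable at a solution $\bar x$ of (1), put
$$\mathcal L(x)=T(\bar x)+T'(\bar x)(x-\bar x),\qquad Q=\mathcal L+N_K.$$
The mapping $Q$ is maximal monotone. If $Q^{-1}$ is pseudo-Lipschitz around $(0,\bar x)$, it has a single-valued Lipschitz localization [16, Section 3G]. Since its values are convex, $Q^{-1}$ itself is then single-valued and Lipschitz near $0$.

**Theorem 3.2.** *Let $T$ and $K$ be as in Theorem 3.1, and let $K$ have interior. If Algorithm 1 stops, then $c_k$ solves (1). Otherwise the following statements hold.*

*(a) The algorithm holds a $\delta_k$-bracket at $c_k$ for every $k$. For every $0<\delta\le1$, it reaches $\delta_k\le\delta$ within $C_n'\log^3(2/\delta)$ evaluations, where $C_n'$ depends only on $n$. Every cluster point of $(c_k)$ solves (1).*

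*(b) Suppose that $T$ is Fréchet differentiable at a solution $\bar x$ and that $Q^{-1}$ is pseudo-Lipschitz around $(0,\bar x)$. Then all sufficiently late iterations use $n+2$ evaluations, and*
$$|c_k-\bar x|=o(\delta_k),\qquad\delta_{k+1}=o(\delta_k).$$

*Proof.* The equality $e_k=0$ means that $-T(c_k)\in N_K(c_k)$.

(a) In Step 3, $\mathcal L_k(c_{k+1})$ is a convex combination of the values at the vertices, so this step gives a $2r_k$-bracket. Each iteration at least halves $\delta_k$. Step 4 doubles $\log(1/\delta_k)$, so the costs of its calls are bounded by a geometric sum. This proves the evaluation bound.

Let $\mathbb B(a,\varrho)\subset K$. Consider a bracket (3) at $c$ of radius $w\le\varrho/2$, and put $y=\sum\lambda_iT(x_i)$. These vectors $y$ are bounded, because $T$ is locally bounded. Since $\langle v_j,c-a\rangle\ge\varrho|v_j|/2$, we have $\sum|v_j|\le4|y|/\varrho$. Consequently

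$$\langle y,c-u\rangle=\sum_j\langle v_j,u-c\rangle\le w\sum_j|v_j|=O(w)\qquad(u\in K).\tag{16}$$

As $w\to0$, every limit $(c,y)$ satisfies $y\in\bar T(c)$ and $-y\in N_K(c)$.

(b) Suppose that $x$ is near $\bar x$ and $y$ is near $T(\bar x)$, and put $x'=P_K(x-y)$. Then
$$(I-T'(\bar x))(x-x')+\mathcal L(x)-y\in Q(x').$$
The Lipschitz continuity of $Q^{-1}$ gives

$$|x-\bar x|\le C\bigl(|x-x'|+|y-\mathcal L(x)|\bigr).\tag{17}$$

The extension $\bar T$ has the same first-order expansion at $\bar x$ as $T$. So (17) shows that $\bar x$ is an isolated solution. The solution set is convex, hence $\bar x$ is the only solution, and $c_k\to\bar x$ by (a).

Apply (17) to the bracket at $c_k$, for which
$$|y-\mathcal L(c_k)|=o(|c_k-\bar x|+\delta_k).$$
After Step 3 we have $x'=c_k$. After Step 4, (16) gives
$$|c_k-x'|^2\le\langle y,c_k-x'\rangle=O(\delta_k^3).$$
In both cases $|c_k-\bar x|=o(\delta_k)$.

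Differentiability gives $e_k=O(|c_k-\bar x|)$, and (17) with $y=T(c_k)$ gives the reverse bound. It follows that
$$r_k=o(\delta_k),\qquad|c_k-\bar x|=o(r_k).$$
On the simplex of Step 3 we have $|\mathcal L-\mathcal L_k|=o(r_k)$. For large $k$, the continuous map $x\mapsto Q^{-1}(\mathcal L(x)-\mathcal L_k(x))$ therefore sends the simplex into itself. A Brouwer fixed point solves the inclusion in Step 3. That step thus succeeds for all large $k$, and $\delta_{k+1}=2r_k=o(\delta_k)$. $\square$

### 3.3 The Role of Monotonicity

Cutting planes remain valid under the Minty condition

$$\langle T(x),x-\bar x\rangle\ge0\quad\text{for some }\bar x\in K\text{ and all }x.\tag{18}$$

This condition does not suffice for fast bracketing. We use the following theorem of Chen and Deng [7]. For $d\ge2$ and a sufficiently large fixed $\Lambda$, a deterministic method needs $\Omega(\varepsilon^{1-d})$ evaluations, in the worst case, to find $s$ with $|s-\phi(s)|\le\varepsilon$ for a $\Lambda$-Lipschitz self-map $\phi$ of $[0,1]^d$. For convenience we leave the cube unscaled.

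**Theorem 3.3.** *Let $n\ge3$ and $K=[0,1]^n$. Suppose that a deterministic method returns a $\delta$-bracket, formed from points it has evaluated, for every continuous $T$ satisfying (18). Then it needs $\Omega(\delta^{2-n})$ evaluations in the worst case.*

*Proof.* Suppose that $N$ evaluations always suffice. Put $d=n-1$ and $\eta=2^{-N}/d$. Given $\phi$ as above, let
$$v(s)=s-\phi(P_{[0,1]^d}s).$$

Maintain an open interval $I$, initially $(0,1)$. At a query $(s,u)$ with $u\in I$, first replace $I$ by its longer part on one side of $u$. Answer $(\eta v(s),1)$ if $u$ lies to the right of $I$, and $(\eta v(s),-1)$ otherwise. After $N$ queries, $I$ has length at least $2^{-N}$.

Let $w$ be continuous and nondecreasing, equal to $-1$ to the left of $I$, to $1$ to the right of $I$, and to $0$ on the middle half of $I$. All answers agree with
$$T(s,u)=\bigl(\eta|w(u)|v(s),\,w(u)\bigr).$$
Let $\bar s$ be a fixed point of $\phi$ and let $\bar u$ be the midpoint of $I$. Since $\langle v(s),s-\bar s\rangle\ge-d/4$, we have
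$$\langle T(s,u),(s-\bar s,u-\bar u)\rangle\ge|w(u)|\bigl(|u-\bar u|-2^{-N}/4\bigr)\ge0.$$
So (18) holds, and the method returns a bracket at some point $(s,u)\in K$.

Put $\tilde v=\sum\lambda_iv(s_i)$, so that $\tilde v=v(s)+O(\delta)$. If a coordinate $\tilde v_j$ is positive, the bracket uses a normal at the face where that coordinate is zero. Then $v_j(s)\le s_j\le\delta$. Otherwise $v_j(s)\le O(\delta)$ directly. The lower bound on $v_j(s)$ is symmetric.

We have thus found $s$ with $|s-\phi(s)|=O(\delta)$ from $N$ evaluations of $\phi$. Hence $N=\Omega(\delta^{1-d})$. $\square$

## 4 Concluding Remarks

In every fixed dimension, an everywhere defined monotone mapping can be bracketed exactly over a compact convex set at a cost that is polylogarithmic in $1/\delta$ and independent of the mapping. When the set has interior, this makes a Regula-falsi-type method globally convergent. The method is also superlinear when the mapping is differentiable at a regular solution, which is the rate sought in [3].

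Theorem 3.1 bounds evaluations in exact arithmetic, and we make no claim of practical efficiency for its construction. We have not shown that $C_n$ can be taken polynomial in $n$, nor that the exponent $3$ can be lowered to the exponent $1$ of scalar bisection.
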